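\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand\AC{\mathrm{AC}^0}
\newcommand\TC{\mathrm{TC}^0}
\newcommand\Prob[1]{\ensuremath{p\text{-}\textnormal{\textsc{#1}}}}
\newcommand\Col[1]{\ensuremath{p_{\mathrm{vc}}\text{-}#1\text{-}\textnormal{\textsc{coloring}}}}

\title{Computing Kernels in Constant Depth: Unconditional Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The known kernels computed by shallow circuits tend to be larger than
  those computed by deep ones. We prove, without complexity assumptions,
  that this can be unavoidable. A labeled version of edge bipartization,
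  parameterized by the number of vertices and labels, has a sequential
  kernel of $O(k^2\log k)$ bits. We show that its smallest kernel
  computable by non-uniform circuits of depth $d$ and size $O(n^c)$ has
  $k^{2+c^{-\Theta(d)}}$ bits, for all sufficiently large constants $c$
  and $d$. For $q$-coloring parameterized by the size of a given vertex
  cover, no AC$^0$-kernel has $k^{q-1+o(1)}$ bits, although a sequential
  kernel of this size exists. Bounded-degree deletion, parameterized by
  budget plus degree bound, has a polynomial kernel in TC$^0$, but no
  kernel of $O(2^{k^{1/(2d+4)}})$ bits in depth $d$ and polynomial size.
  These lower bounds hold for arbitrary kernels, including randomized
  ones. For vertex cover and matching we prove a restricted bound:
  AC$^0$-kernels that work by selecting vertices of the input cannot get
  by with $k^{1+o(1)}$ vertices.
\end{abstract}

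\section{Introduction}

A kernelization shrinks an instance of length $n$ with parameter $k$ to
an equivalent instance whose size depends on $k$ alone. Bannach and
Tantau~\cite{BT} studied how small this kernel can be when it must be
computed in parallel. For problem after problem, their bounds improve as
the circuits become stronger. This is a comparison of upper bounds,
however. Their negative results either exclude kernels of every size or
concern particular reduction rules.

We ask whether such a trade-off can be proved, and whether it can be
gradual. \emph{Can a problem have polynomial kernels in constant depth
whose optimal exponent keeps falling as the depth grows?} The standard
lower bounds for kernels~\cite{DvM} cannot answer this. They apply to
all polynomial-time algorithms alike, whereas we need lower bounds that
lie above the sequential upper bounds.

\subparagraph*{Our Contributions.}
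The answer is yes, and we determine the rate. Call a circuit family of
size $O(n^c)$ and depth $d$ a \emph{$(c,d)$-family}. In the NP-hard
problem \Prob{label-bipartization} we delete label classes from an
edge-labeled multigraph to make it bipartite, and $k$ is the number of
vertices plus labels. For all sufficiently large constants $c$ and $d$,
the optimal kernel exponent of non-uniform $(c,d)$-families lies between
\[
  2+c^{-5d}\qquad\text{and}\qquad 2+c^{-d/5}.
\]
Thus multiplying the depth by $25$ provably yields a smaller kernel,
while no constant depth reaches the sequential exponent~$2$.

The obstruction also affects $q$-coloring parameterized by a given vertex
cover. Jansen and Pieterse~\cite{JP} gave a kernel of
$O(k^{q-1}\log k)$ bits, whose exponent is optimal for $q\ge3$ unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$~\cite{JK,JP}. We show that no
$\AC$-kernel attains this exponent. For $q=2$ we again find the rate.

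For bounded-degree deletion, a generalization of vertex cover, the gap is
superpolynomial. The problem has a polynomial kernel in $\TC$ and
kernels of $O(2^{k^{1/\delta}})$ bits in $\AC$ for every fixed $\delta$,
which is the pattern found throughout~\cite{BT}. We prove that this form
is optimal and that the depth has to grow with~$\delta$.

These lower bounds assume nothing about how the kernel is built. Our last
result concerns vertex cover and matching themselves, and it does need a
restriction. An $\AC$-kernel that \emph{selects} vertices of its input,
as the Buss, crown, and Nemhauser--Trotter kernels do, cannot have
$k^{1+o(1)}$ vertices, however it chooses the new parameter.
Table~\ref{table} collects the bounds.

\begin{table}[ht]
  \caption{Kernel sizes up to constant factors, for sufficiently large
    constants $c$ and $d$. The first four rows count bits and concern
    arbitrary kernels. The last row counts vertices and concerns
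    selections only; its lower bound also holds for \Prob{matching}. In
    the entry marked $*$, the circuit depth and size depend on the
    constant~$\delta$.}
  \label{table}
  \centering\medskip
  \begin{tabular}{lccc}
    \toprule
    & \multicolumn{2}{c}{$(c,d)$-families} & Polynomial\\
    Problem & cannot achieve & can achieve & time\\
    \midrule
    \Prob{bounded-degree-deletion} & $2^{k^{1/(2d+4)}}$ & $2^{k^{1/\delta}}$ ($*$) & $k^{O(1)}$\\
    \Prob{label-bipartization} & $k^{2+c^{-5d}}$ & $k^{2+c^{-d/5}}$ & $k^2\log k$\\
    \Col{2} & $k^{1+(2c)^{-5d}}$ & $k^{1+c^{-d/5}}$ & $1$\\
    \Col{q}, $q\ge3$ & $k^{q-1+(qc)^{-5d}}$ & $k^q\log k$ & $k^{q-1}\log k$\\
    \Prob{vertex-cover} & $k^{1+c^{-9d}}$ & not studied here & $k$\\
    \bottomrule
  \end{tabular}
\end{table}

All lower bounds follow one plan. A shallow circuit with a short output
must ignore most small changes of a random input. We construct inputs
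with many harmless changes, and with harmful changes that shallow
circuits cannot tell from the harmless ones. The kernelization then
ignores a harmful change as well.

\subparagraph*{Related Work.}
The closest earlier lower bounds show that $\AC$-circuits cannot compress
parity by much~\cite{DI,CS}, and Section~\ref{sec:bdd} is a short
argument in their spirit. Chen and Flum~\cite{CF} prove that certain
problems lie outside parameterized $\AC$, which excludes $\AC$-kernels of
any size. We know of no earlier problem for which a finite optimal kernel
exponent has been shown to depend on the depth.

Our main source of hardness is the product of a few permutations. Beame,
Impagliazzo, and Pitassi~\cite{BIP} proved a size--depth trade-off for
it, and we use Rossman's improvement~\cite{Ros}. The idea of rewiring
isomorphic neighborhoods layer by layer comes from work on the locality
of invariant logics; see Anderson et al.~\cite{AMSS}, who reduce from
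parity and obtain polylogarithmic radius. We need constant radius, since
our graphs have polynomial degrees. The graphs of Section~\ref{sec:vc}
adapt the degree padding of Kapralov et al.~\cite{KMNT}, a relative of
the construction of Kuhn, Moscibroda, and Wattenhofer~\cite{KMW}, and
their girth is raised as in~\cite{CL}. Our upper bounds combine the girth
argument for spanners~\cite{ADDJS} with two-level hashing~\cite{FKS}.

\subparagraph*{Organization of This Paper.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:bdd}
illustrates the plan on bounded-degree deletion.
Section~\ref{sec:fold} develops the main tool. We apply it to
bipartization and coloring in Section~\ref{sec:col}, and to vertex cover
and matching in Section~\ref{sec:vc}.

\section{Constant-Depth Kernels and Their Sensitivity}\label{sec:prelim}

Circuits are non-uniform and have \textsc{and}- and \textsc{or}-gates of
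unbounded fan-in. Negations are free. The size is the number of gates,
where every output counts as a gate. The numbers $c$, $d$, and $q$ are
fixed positive integers, and constants hidden in asymptotic notation may
depend on them. We say that $c$ and $d$ are \emph{large} if both exceed a
suitable absolute constant.

Numbers in instances are given in unary. Graphs are given as adjacency
matrices or as lists of edges with entries of fixed width, where blank
entries are allowed. Constant-depth circuits convert between these
formats. If a vertex cover $S$ is part of the input, it consists of the
first $k$ vertices, so that the parameter is available to the circuit.

\begin{definition}
  A \emph{compression of size $f$} maps every instance with parameter $k$
  to a string of at most $f(k)$ bits, from which an arbitrary fixed
  function recovers the answer. It may use random bits, in which case the
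  answer must be right with probability at least $2/3$.
\end{definition}

Every kernelization is a compression. In each lower bound, the instances
that we compare share their length and their parameter, so we deal with a
single circuit that has $O(f(k))$ outputs. To refute it, we exhibit a
random pair of instances that, with probability greater than $2/3$, have
different answers and the same output. The two error probabilities then
add up to more than $2/3$. Our estimates hold for every fixed choice of
the random bits of the compression, so we do not mention these bits again.

We need three classical facts. Let $z^i$ denote the string $z$ with bit
$i$ negated.

\begin{fact}[\cite{Bop}]\label{fact:bop}
  If $Q$ is a circuit of depth $d$ and size $s\ge2$ with one output and
  $z$ is uniformly random, then
  $\sum_i\Pr[Q(z)\ne Q(z^i)]=O(\log^{d-1}s)$.
\end{fact}

\begin{fact}[\cite{Ajt,Has}]\label{fact:parity}
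  For circuits of constant depth and polynomial size, the acceptance
  probabilities on a random string of even weight and on a random string
  of odd weight differ by $o(1)$.
\end{fact}

\begin{fact}[\cite{Ajt}]\label{fact:apx}
  For every $p$, the strings in which the fraction of ones is at most $p$
  can be separated from those in which it is at least $p+1/200$ by
  circuits of constant depth and polynomial size. The depth and the
  polynomial do not depend on~$p$.
\end{fact}

The first step of our plan is the following lemma. It counts ones rather
than outputs, which will matter in Section~\ref{sec:vc}.

\begin{lemma}\label{lem:sens}
  Let $C$ be a circuit of depth $d$ and size $s$ with $N$ inputs whose
  output always contains at most $f$ ones. For uniformly random $z$ and
  $i$ we have $\Pr[C(z)\ne C(z^i)]=O(f\log^d s)/N$.
\end{lemma}
\begin{proof}
  Assign each output independently to one of $2f$ random buckets, and
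  compute the \textsc{or} of every bucket. If $C(z)\ne C(z^i)$, some
  output is $1$ on one of these inputs and $0$ on the other. With
  probability at least $1/2$, its bucket contains none of the at most $f$
  outputs that are $1$ on the other input, and then the value of the
  bucket changes. By Fact~\ref{fact:bop}, each bucket changes with
  probability $O(\log^d s)/N$.
\end{proof}

We will also use that two copies of $C$ can be tested for different
outputs in depth $d+2$ and size~$5s$.

\section{Parallel Kernels for Bounded-Degree Deletion}\label{sec:bdd}

An instance of \Prob{bounded-degree-deletion} consists of a graph $G$ and
numbers $\ell$ and $\Delta$. It asks whether deleting at most $\ell$
vertices can bring the maximum degree down to at most $\Delta$. The
parameter is $k=\ell+\Delta$, and the case $\Delta=0$ is the vertex cover
problem. See~\cite{FGMN} for sequential kernels.

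\begin{theorem}\label{thm:bdd}
  The problem \Prob{bounded-degree-deletion} has a polynomial kernel in
  $\TC$ and, for every fixed $\delta\ge1$, a kernel of
  $O(2^{k^{1/\delta}})$ bits in $\AC$. For no $c$ and $d$ does a
  $(c,d)$-family compute a compression of size $O(2^{k^{1/(2d+4)}})$.
\end{theorem}
\begin{proof}
  Vertices of degree greater than $k$ must be deleted. We reject if there
  are more than $\ell$ of them; otherwise we delete them and adjust
  $\ell$. Let $R$ be the set of vertices whose degree still exceeds
  $\Delta$. Each deletion affects at most $k+1$ of them, so we reject if
  $|R|>\ell(k+1)$. Otherwise we output the subgraph induced by $R$ and
  its neighbors, which is equivalent and has at most $(k+1)^3$ vertices.
  All of this, including the renumbering of the vertices, needs threshold
  gates only up to $(k+1)^3$. For $\AC$ we argue as in~\cite{BT}. If
  $n<2^{k^{1/\delta}}$, we output the input. If not, the thresholds are
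  polylogarithmic in $n$ and computable in $\AC$~\cite{NRW}.

  For the lower bound let $\ell=0$ and $\Delta=k$, and take
  $t=\lceil2^{k^{1/(2d+3)}}\rceil$ centers with $2k$ private potential
  leaves each. The circuit $C$ for such instances has a size $s$ with
  $\log s=O(k^{1/(2d+3)})$. Order the leaves of every center at random,
  and choose $z\in\{0,1\}^t$ and a center $i$ at random. In the graph
  $G_j$, center $i$ is joined to its first $j$ leaves, and every other
  center $i'$ is joined to its first $k-1+z_{i'}$ leaves.
  Lemma~\ref{lem:sens}, applied to $z$ for fixed orders, gives
  \[
    \Pr[C(G_{k-1})\ne C(G_k)]=O\bigl(2^{k^{1/(2d+4)}}\log^d s\bigr)/t=o(1).
  \]

  Now fix $i$, the other stars, and a leaf $w$ of $i$. For a subset $x$
  of the remaining $2k-1$ leaves of $i$, let $Q(x)$ test whether the
  neighborhoods $x$ and $x\cup\{w\}$ lead to different outputs. The
  probability above is the average of $Q(x)$ over $|x|=k-1$ and over the
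  fixed choices. Likewise, $\Pr[C(G_k)\ne C(G_{k+1})]$ is the average
  over $|x|=k$. The hypercube has $k\binom{2k-1}{k}=\Omega(\sqrt k\,4^k)$
  edges between these two layers. By Fact~\ref{fact:bop}, the value of
  $Q$ changes on only $O(4^k\log^{d+1}s)=o(\sqrt k\,4^k)$ edges. Hence
  the two averages differ by $o(1)$. So the yes-instance $G_k$ and the
  no-instance $G_{k+1}$ get the same output with probability $1-o(1)$.
\end{proof}

\section{A Change That Shallow Circuits Cannot Recognize}\label{sec:fold}

The harmful change of the previous section was hidden by the hardness of
counting. We now hide one behind the hardness of following paths, which
depends on the depth more delicately. A \emph{sub-permutation matrix} is
a $0/1$-matrix with at most one $1$ in each row and column.

\begin{fact}[{\cite[Theorem~1.6 and the subsequent remark on circuits]{Ros}}]\label{fact:ros}
  There is an absolute constant $\gamma>0$ such that the following holds
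  for all fixed $L$ and $1\le D\le\log L$ and all sufficiently large $N$.
  A circuit of depth $D+1$ that computes the $(1,1)$-entry of the product
  of $L$ sub-permutation matrices of dimension $N$ has size at least
  $N^{\gamma L^{1/(2D)}}$.
\end{fact}

\subparagraph*{Reversing an Edge.}
Fix a radius $r$, and let $e=uv$ be an edge of a graph $X$. The
\emph{side} of $e$ at $u$ consists of $u$ and all edges of $X-e$ that
have an endpoint at distance less than $r$ from $u$ in $X-e$. For a
rooted tree $T$, we call $e$ \emph{$T$-symmetric} if its two sides are
vertex-disjoint trees that, rooted at $u$ and $v$, are both isomorphic to
$T$. If $X$ has girth at least $2r+2$, the sides are always disjoint
trees. For a permutation $\varphi$ of the vertices, $\varphi X$ denotes
the relabeled graph.

\begin{lemma}\label{lem:rev}
  There is an absolute integer constant $K\ge2$ such that the following
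  holds for all $c$ and $d$, the radius
  \[
    r=r(c,d)=(Kc)^{2d+K},
  \]
  and all $M$ that are sufficiently large in terms of $c$ and $d$. Let
  $X$ be the disjoint union of a graph $X'$ and $M$ copies of a rooted
  tree $T$. Let $uv$ be a $T$-symmetric edge of $X'$, and let $a,b$ be
  vertices of $X'$ outside its sides. For every quadruple $w$ of
  vertices let $Q_w$ be a circuit of depth $d+2$ and size $5M^c$. Then,
  for a uniformly random permutation $\varphi$ of $V(X)$,
  \[
    \bigl|\Pr[Q_{\varphi(u,v,a,b)}(\varphi X)=1]
         -\Pr[Q_{\varphi(v,u,a,b)}(\varphi X)=1]\bigr|\le 1/100.
  \]
\end{lemma}
\begin{proof}
  Suppose that the two probabilities, $p_0$ and $p_1$, differ by more
  than $1/100$. Call a sequence $\pi=(\pi_1,\dots,\pi_r)$ of permutations
  of $[M]$ \emph{straight} if $\pi_r\cdots\pi_1$ fixes $1$ and $2$, and
  \emph{crossed} if it exchanges them. We first tell these cases apart,
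  and then use this to contradict Fact~\ref{fact:ros}.

  Let $T_1$ and $T_2$ be the sides at $u$ and $v$, and let
  $T_3,\dots,T_M$ be isolated copies of $T$. Write $x_j$ for the copy of
  $x\in V(T)$ in $T_j$. We obtain $X(\pi)$ from $X$ by rewiring these
  trees: if $y$ has depth $i$ and parent $x$ in $T$, we replace each edge
  $x_jy_j$ by $x_jy_{\pi_i(j)}$. Every entry of the adjacency matrix of
  $X(\pi)$ is a constant or an entry of the matrix of some~$\pi_i$.

  Let $\psi$ map $x_j$ to $x_{\pi_r\cdots\pi_{i+1}(j)}$ when $x$ has
  depth $i$, and let it fix all other vertices. Then $\psi$ maps the
  rewired edges back to the edges of the trees. It fixes the vertices of
  depth $r$, so the only other edge at a moved vertex can be $uv$. If
  $\pi$ is straight or crossed, $\psi$ is therefore an isomorphism from
  $X(\pi)$ to $X$ that fixes $a$ and $b$. It fixes $u$ and $v$ in the
  first case and exchanges them in the second. As $\varphi\psi^{-1}$ is
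  uniformly random, $Q_{\varphi(u,v,a,b)}(\varphi X(\pi))$ accepts with
  probability $p_0$ for \emph{every} straight $\pi$ and with probability
  $p_1$ for \emph{every} crossed~$\pi$.

  By Hoeffding's inequality and a union bound over the at most $2^{rM^2}$
  sequences, we can fix $M^3$ permutations $\varphi$ such that the
  fraction of accepting runs is always within $1/400$ of its expectation.
  With Fact~\ref{fact:apx} we get a circuit that separates straight from
  crossed sequences. It has depth $d+K_1$ and size $M^{c+K_1}$ for an
  absolute constant~$K_1$.

  Let $L=(K_2c)^{2(d+K_1)}$ for an absolute constant $K_2\ge2$ chosen
  below, take $K$ so large that $2L+1\le r$, and put
  $N=\lfloor M/(2L+2)\rfloor$. View $L$ sub-permutation matrices of
  dimension $N$ as matchings between consecutive layers $W_0,\dots,W_L$,
  and let $W$ be the union of the layers. Let $\theta_i$ be the
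  involution of $W$ that exchanges the pairs of the $i$th matching. Let
  $\alpha$ and $\omega$ be the first elements of $W_0$ and $W_L$. An
  element of $W_{i-1}$ that $\theta_i$ does not move is not moved by any
  later involution. Hence $\theta=\theta_L\cdots\theta_1$ maps $\alpha$
  to $\omega$ exactly if the $(1,1)$-entry of the product is~$1$.

  On $W\times\{0,1\}$, apply $\theta_1,\dots,\theta_L$ to the first
  coordinate, then exchange $(\omega,0)$ and $(\omega,1)$, and then apply
  $\theta_L,\dots,\theta_1$. The product is the transposition of
  $(\theta^{-1}(\omega),0)$ and $(\theta^{-1}(\omega),1)$. Number the
  points so that $(\alpha,0)$ and $(\alpha,1)$ become $1$ and $2$, and
  pad with fixed points and identity permutations. The resulting sequence
  is crossed if the entry is $1$ and straight otherwise. Its matrices are
  computable in depth one.

  For large $M$ we have thus computed the entry in depth $d+K_1+1$ and
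  size at most $N^{2(c+K_1+3)}$. Fact~\ref{fact:ros} with $D=d+K_1$
  demands size $N^{\gamma K_2c}$. This is a contradiction once $K_2$ is
  large enough.
\end{proof}

\subparagraph*{Flips and Folds.}
Let $B$ be a graph and $F$ a set of $T$-symmetric edges of $B$. For
$z\in\{0,1\}^F$, extended by zeros to the other edges, the \emph{2-lift}
$B_z$ has vertex set $V(B)\times\{0,1\}$. Above every edge $e=uv$ it has
the two edges $u_0v_0$ and $u_1v_1$, where $u_i=(u,i)$ and
$v_i=(v,i\oplus z_e)$. Let $X_z$ be the disjoint union of $B_z$ and $M$
copies of $T$. For $e\in F$ there are two other ways to pair up the four
endpoints:
\begin{description}
\item[Flip] Replace $u_0v_0$ and $u_1v_1$ by $u_0v_1$ and $u_1v_0$.
\item[Fold] Replace $u_0v_0$ and $u_1v_1$ by $u_0u_1$ and $v_0v_1$.
\end{description}
A flip just negates $z_e$, so Lemma~\ref{lem:sens} applies to it. Folds
will be our harmful changes.

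\begin{lemma}\label{lem:fold}
  Let $r=r(c,d)$, let $M$ be sufficiently large, and let $C$ be a circuit
  of depth $d$ and size $M^c$ with any number of outputs. Fix $z$ and
  $e\in F$, and run $C$ on $\varphi X_z$ for a uniformly
  random~$\varphi$.
  \begin{enumerate}
  \item The probabilities that flipping $e$ and that folding $e$ changes
    the output differ by at most $1/100$.
  \item If the output includes the characteristic vector of a vertex set
    $U$, then $\Pr[\varphi(u_i)\in U]$ and $\Pr[\varphi(v_i)\in U]$
    differ by at most $1/100$ for $i\in\{0,1\}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The two sides of $e$ lift to four disjoint trees, which are the sides
  of $u_0v_0$ and $u_1v_1$. So both edges are $T$-symmetric, and each
  lies outside the sides of the other. For the first claim, let
  $Q_{(x,y,x',y')}$ test whether replacing $xy$ and $x'y'$ by $xy'$ and
  $x'y$ changes the output of $C$. At $(u_1,v_1,u_0,v_0)$ this
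  replacement is the flip, and at $(v_1,u_1,u_0,v_0)$ it is the fold. For
  the second claim, let $Q_{(x,y,x',y')}$ test whether $x\in U$. In both
  cases apply Lemma~\ref{lem:rev}.
\end{proof}

Graphs with many symmetric edges come from the following fact. Its
bipartite form follows from the original by passing to the bipartite
double cover.

\begin{fact}[\cite{ES}]\label{fact:es}
  For all $\Delta,g\ge3$ there is a $\Delta$-regular bipartite graph of
  girth at least $g$ with at most $8\Delta^g$ vertices.
\end{fact}

\section{Parallel Kernels for Bipartization and Coloring}\label{sec:col}

An instance of \Prob{label-bipartization} consists of graphs
$G_1,\dots,G_t$ on the same $m$ vertices, one for each label, and a
number $\ell$. It asks whether we can discard at most $\ell$ of the
graphs so that the union of the others is bipartite. The parameter is
$k=m+t$. With one edge per label this is the NP-hard edge bipartization
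problem. An instance of \Col{q} consists of a graph $G$ and a vertex
cover $S$. It asks whether $G$ is $q$-colorable, and the parameter is
$k=|S|$.

\subparagraph*{A Lower Bound for Bipartiteness.}
The proper 2-colorings of an $m$-vertex graph are determined by $O(m)$ of
its edges. The next theorem says that a shallow circuit has to write down
polynomially more, and that it has to do so for each graph it is given.

\begin{theorem}\label{thm:core}
  Let $r=r(3c,d)$ and let $m$ be sufficiently large. Suppose that a
  circuit $C$ of depth $d$ and size $m^c$ compresses the question whether
  at least one of $t$ given graphs on $[m]$ is bipartite. Then $C$ has at
  least $t\cdot m^{1+1/(10r)}$ outputs.
\end{theorem}
\begin{proof}
  Suppose that it has fewer. Let $M=\lfloor\sqrt m\rfloor$, so that $C$
  has size at most $M^{3c}$, and let $\Delta=\lfloor m^{1/(8r+8)}\rfloor$.
  By Fact~\ref{fact:es} there is a $\Delta$-regular bipartite graph of
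  girth at least $2r+2$ with at most $8m^{1/4}$ vertices. Let $B$ be a
  disjoint union of copies of it with between $m/16$ and $m/8$ vertices.
  All edges of $B$ are $T$-symmetric for the complete $(\Delta-1)$-ary
  tree $T$ of height $r$. We take $F=E(B)$, so $|F|\ge m\Delta/32$. The
  graph $X_z$ has at most $m/4+8m^{3/4}\le m/2$ vertices.

  On the remaining vertices we place a cycle $Z(y)$ that depends on a
  string $y$ of length $N=\lfloor m/4\rfloor$. It visits fixed vertices
  $a_0,a_1,\dots,a_N=a_0$, and it goes from $a_{j-1}$ to $a_j$ directly
  if $y_j=0$ and through a private extra vertex if $y_j=1$. Unused
  vertices stay isolated. For each $i\le t$ independently, let
  \[
    G_i=\varphi_iX_{z_i}\cup Z(y_i),
  \]
  where $z_i$ and $\varphi_i$ are uniformly random and $y_i$ is uniformly
  random among the strings that give an odd cycle. Then choose $i\le t$
  and $e=uv\in F$ at random. We proceed in three steps.

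  First, fix all permutations and cycles. The input of $C$ now consists
  of constants and literals of the $t|F|$ bits of $z_1,\dots,z_t$. By
  Lemma~\ref{lem:sens}, flipping $e$ in $G_i$ changes the output with
  probability $O(m^{1/(10r)}\log^d m)/\Delta$. This is $o(1)$ because
  $10r>8r+8$.

  Second, redraw $y_i$ uniformly among the strings that give an
  \emph{even} cycle. When everything else is fixed, the event that the
  flip changes the output is computed from $y_i$ in constant depth and
  polynomial size. By Fact~\ref{fact:parity}, its probability is
  still~$o(1)$.

  Third, keep this distribution and fix everything except $\varphi_i$. By
  Lemma~\ref{lem:fold} and averaging, folding $e$ in $G_i$ changes the
  output with probability at most $1/100+o(1)$.

  Before the fold, $G_i$ is bipartite and the other graphs are not. The
  component of $u$ in $B-e$ has minimum degree at least $3$, so its cycle
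  space has dimension at least $3$. With probability at least $7/8$, it
  therefore contains a closed walk from $u$ along which the bits of $z_i$
  have an odd sum. This walk has even length, since $B$ is bipartite. It
  lifts to a walk from $u_0$ to $u_1$ that avoids the edges above $e$.
  The fold adds the edge $u_0u_1$ and thus creates an odd closed walk.
  Hence, with probability at least $7/8-1/100-o(1)>2/3$, the fold changes
  the answer but not the output.
\end{proof}

\subparagraph*{Sparsifying a Graph in Bounded Depth.}
The matching upper bound removes an edge whenever a short walk makes it
redundant.

\begin{lemma}\label{lem:sparse}
  There is an absolute constant $K'$ such that the following holds for
  all fixed integers $b\ge2$ and $p\ge1$ and for
  $j=\lfloor b^p/2\rfloor$. Circuits of depth $2p+K'$ and size
  $O(k^{b+K'})$ can map every graph $H$ on $[k]$ to an edge list with
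  $O(k^{1+1/j}\log^2k)$ entries. The list describes a subgraph $H'$ in
  which the ends of every edge of $H$ are joined by a walk of odd length.
\end{lemma}
\begin{proof}
  In parallel, delete every edge whose ends are joined in $H$ by an odd
  walk of length at most $b^p$ that uses only lexicographically smaller
  edges. By induction along the lexicographic order, the ends of every
  edge of $H$ are joined by an odd walk in the remaining graph $H'$.

  No even cycle of length at most $2j$ survives, since its largest edge
  is deleted. So $H'$ has a bipartite subgraph of girth greater than $2j$
  that contains at least half of its edges. By the Moore bound this
  subgraph has at most $k^{1+1/j}+k$ edges. Hence $H'$ has at most
  $f=\lceil4k^{1+1/j}\rceil$ edges.

  To test an edge, take the reflexive adjacency relation of the bipartite
  double cover of the smaller edges, and raise it to the $b$th power $p$
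  times. Each step is an \textsc{or} of \textsc{and}s with $O(k^{b+1})$
  gates.

  It remains to pack at most $f$ out of $N=k^2$ pairs into a short list.
  For a suitable $\lambda=O(\log k)$, a random map $[N]\to[f]$ puts at
  most $\lambda$ of the given pairs into every bucket with probability at
  least $1/2$. A random map $[N]\to[\lambda^2]$ is injective on a given
  set of at most $\lambda$ pairs with probability at least $1/2$. By a
  union bound over the $2^N$ sets, we can fix $N+1$ maps of each kind so
  that every admissible set is served by one of them. The circuit picks
  the first map of the first kind for which every bucket admits an
  injective map of the second kind, and it picks the first such map for
  each bucket. This assigns distinct positions in $[f]\times[\lambda^2]$
  to the edges, in constant depth and polynomial size.
\end{proof}

If we allow walks of any length, $H'$ has no even cycle and hence $O(k)$
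edges. This yields a polynomial-time kernel of $O(k^2\log k)$ bits for
\Prob{label-bipartization}.

\subparagraph*{The Trade-off for Bipartization.}

\begin{theorem}\label{thm:label}
  Let $c$ and $d$ be large. Some $(c,d)$-family computes a kernel of
  $O(k^{2+c^{-d/5}})$ bits for \Prob{label-bipartization}. No
  $(c,d)$-family computes a compression of size $O(k^{2+c^{-5d}})$.
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem:sparse} to every $G_i$ with
  $b=\lfloor c/2\rfloor$ and $p=\lceil d/3\rceil$. A 2-coloring is proper
  on $G_i'$ exactly if it is proper on $G_i$, so the new instance is
  equivalent. Handling all labels and all possible values of $m$ and $t$
  in parallel increases the depth and the size exponent by absolute
  constants. For large $c$ and $d$ we thus obtain a $(c,d)$-family, and
  $b^p\ge c^{2d/9}$ gives $j\ge2c^{d/5}$. The output has
  $O(k^{2+1/j}\log^3k)$ bits, which is within the claimed bound.

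  For the lower bound take $t=m$ and $\ell=m-1$, so that $k=2m$. The
  instance asks whether one of the graphs is bipartite. It has length
  $O(m^3)$, so the circuit has size at most $m^{4c}$. By
  Theorem~\ref{thm:core} it needs $m^{2+1/(10r)}$ outputs, where
  $r=(12Kc)^{2d+K}$. For large $c$ and $d$ we have $r\le c^{4d+2K}$ and
  $10r<c^{5d}$.
\end{proof}

\subparagraph*{The Trade-off for Coloring.}
The kernel of Jansen and Kratsch~\cite{JK} replaces the vertices outside
$S$ by one vertex for each $q$-subset of $S$ that has a common neighbor
outside $S$. It has $O(k^q\log k)$ bits and is directly computable in
$\AC$ by reserving list entries for every subset. The exponent $q-1$
of~\cite{JP} is out of reach.

\begin{theorem}\label{thm:col}
  Let $c$ and $d$ be large and $q\ge2$. No $(c,d)$-family computes a
  compression of size $O(k^{q-1+(qc)^{-5d}})$ for \Col{q}. For $q=2$,
  some $(c,d)$-family computes a kernel of $O(k^{1+c^{-d/5}})$ bits.
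\end{theorem}
\begin{proof}
  Let $m\ge3$ be odd. We combine $t=m^{q-2}$ graphs $G_I$ on $[m]$,
  indexed by the tuples $I=(i_3,\dots,i_q)\in[m]^{q-2}$, into one
  instance. The cover $S$ contains a $q$-clique, whose colors we name
  $1,\dots,q$. Edges to this clique restrict the colors of the other
  vertices of $S$, which are:
  \begin{itemize}
  \item for each $x\in[m]$, two adjacent vertices $x$ and $\bar x$,
    restricted to the colors $\{1,2\}$;
  \item for each $j\in\{3,\dots,q\}$, a cycle $s_{j,1},\dots,s_{j,m}$,
    restricted to the colors $\{1,2,j\}$.
  \end{itemize}
  For every $I$ and every pair $x<y$ there is a vertex outside $S$. If
  $xy$ is an edge of $G_I$, this vertex is adjacent to
  $x,\bar y,s_{3,i_3},\dots,s_{q,i_q}$; otherwise it is isolated. In the
  first case, it has no color left exactly if every $s_{j,i_j}$ has color
  $j$ and $x$ and $y$ have the same color.

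  The cycles are odd, so in every proper coloring there is a tuple $I$
  such that each $s_{j,i_j}$ has color $j$. The colors on $[m]$ then form
  a proper 2-coloring of $G_I$. Conversely, if $G_I$ is bipartite, we
  2-color $[m]$ accordingly and use color $j$ on its cycle only at
  $s_{j,i_j}$. This extends to a proper $q$-coloring.

  We have $k=\Theta(m)$. The adjacency matrix has $O(m^{2q})$ entries,
  each a constant or an input bit, so the circuit has size at most
  $m^{3qc}$. By Theorem~\ref{thm:core} it needs $m^{q-1+1/(10r)}$
  outputs, where $r=(9Kqc)^{2d+K}$. For large $c$ and $d$ we have
  $10r<(qc)^{5d}$.

  For the upper bound let $H_1=G[S]$, and let $H_2$ join two vertices of
  $S$ if they have a common neighbor outside $S$. Then $G$ is bipartite
  exactly if some 2-coloring of $S$ makes all edges of $H_1$ bichromatic
  and all edges of $H_2$ monochromatic. Both conditions propagate along
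  odd walks, so we may pass to the graphs $H_1'$ and $H_2'$ of
  Lemma~\ref{lem:sparse}. We output $H_1'$ together with one new vertex
  for each list entry of $H_2'$, adjacent to the two ends of that entry.
  The parameters are chosen as in Theorem~\ref{thm:label}.
\end{proof}

\section{Selecting a Kernel for Vertex Cover and Matching}\label{sec:vc}

Let $\tau(G)$ be the size of a minimum vertex cover and $\nu(G)$ the size
of a maximum matching. The problems \Prob{vertex-cover} and
\Prob{matching} ask whether $\tau(G)\le k$ and whether $\nu(G)\ge k$,
respectively. Here we measure kernels by their number of vertices, in the
following model.

\begin{definition}
  A \emph{selection of size $f$} maps $(G,k)$ to the characteristic
  vector of a set $U$ of at most $f(k)$ vertices and to a string of at
  most $f(k)$ bits. The answer must be a function of $k$, this output,
  and the set of edges that have an endpoint in $U$. Random bits are
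  allowed as for compressions.
\end{definition}

A kernelization that marks a set $U$ and returns $(G[U],k')$ is a
selection, with $k'$ or a trivial answer stored in the string. In
particular, the Nemhauser--Trotter kernel is a selection of size $O(k)$.

We need a graph with a small vertex cover in which many edges hide which
of their ends lies in the cover. Recall that a \emph{lift} of $G$ is a
graph with a homomorphism onto $G$ that is bijective on every
neighborhood.

\begin{lemma}\label{lem:graph}
  Let $r\ge1$ and $h=r+1$, and let $\beta$ be a sufficiently large
  integer. There are a graph $B$ with at most $\beta^{3h^2}$ vertices, a
  nonempty vertex cover $A$, a matching $\mu$ of $A$ into
  $V(B)\setminus A$, a rooted tree $T$, and a set $F$ of at least
  $\beta|A|/(4h)$ edges that are $T$-symmetric. Every edge in $F$ has an
  endpoint that is not covered by $\mu$, and these endpoints are pairwise
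  distinct.
\end{lemma}
\begin{proof}
  We build graphs $G_1,\dots,G_h$ whose vertices have levels. In $G_i$,
  the vertices of level $i$ have degree $D_i$ and all others have degree
  $D_{i-1}<D_i$. The graph $G_1$ is a star with a center of level $1$ and
  $\beta$ leaves of level $0$, so $D_0=1$ and $D_1=\beta$. For $i\ge2$,
  take $\beta$ disjoint copies of $G_{i-1}$, add $D_{i-1}-D_{i-2}$
  vertices of level $i$, and join them to all vertices of level at most
  $i-2$. All old vertices now have degree $D_{i-1}$, and the new ones
  have a common degree $D_i\ge\beta D_{i-1}$.

  Each step adds at most $|V(G_{i-1})|$ vertices, so
  $|V(G_i)|\le(\beta+1)^i$. There are $\beta^i$ vertices of level $0$.
  For $\beta\ge4h$ there are hence at most $2i\beta^{i-1}\le\beta^i/2$
  vertices of positive level, and they form a vertex cover. By induction
  they can be matched into level $0$, because each new vertex is adjacent
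  to all of level $0$. Fix such a matching in $G_h$. At least $\beta^h/2$
  vertices of level $0$ stay unmatched. Each has exactly one edge to
  level $1$, and we call these edges \emph{special}.

  Let $N=|V(G_h)|$. Take an $N$-regular bipartite graph $\Gamma$ of girth
  at least $2h$ from Fact~\ref{fact:es}, and properly color the edges of
  both $G_h$ and $\Gamma$ with $N$ colors. The graph $B$ has vertex set
  $V(G_h)\times V(\Gamma)$, and it joins $(v,a)$ to $(w,b)$ if $vw$ and
  $ab$ are edges of the same color. It is a lift of $G_h$ with at most
  $8N^{2h+1}\le\beta^{3h^2}$ vertices. Its cycles project to
  non-backtracking closed walks in $\Gamma$, so its girth is at least
  $2h=2r+2$. Let $A$, $\mu$, and $F$ be the preimages of the positive
  levels, the matching, and the special edges. Only the symmetry remains
  to be shown.

  Let $\lambda_j(v)$ be the maximum of $j$ and the level of $v$. We claim
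  that, for $1\le j<h$, the multiset of the values $\lambda_{j+1}(w)$
  over the neighbors $w$ of $v$ depends only on $\lambda_j(v)$. If $v$
  has level at most $j$, it has $D_j$ neighbors of level at most $j+1$
  and $D_{i-1}-D_{i-2}$ neighbors on each level $i\ge j+2$. Otherwise
  $\lambda_j(v)$ is the level of $v$, which determines its number of
  neighbors on every level.

  For adjacent $x$ and $y$, consider the tree of non-backtracking walks
  of length at most $h-j$ that start at $y$ and do not begin with the
  edge to $x$. We show by downward induction on $j$ that it depends only
  on $\lambda_j(x)$ and $\lambda_j(y)$. For $j=h$ it is a single vertex.
  For $j<h$, the subtree at a neighbor $w\ne x$ depends only on
  $\lambda_{j+1}(y)$ and $\lambda_{j+1}(w)$. The multiset of the latter
  values is the one from the claim with one copy of $\lambda_{j+1}(x)$
  removed, which completes the induction. Both ends of an edge in $F$
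  have $\lambda_1=1$. The case $j=1$ thus shows that all sides of these
  edges are isomorphic to one tree~$T$.
\end{proof}

\begin{theorem}\label{thm:vc}
  Let $c$ and $d$ be large. No $(c,d)$-family computes a selection of
  size $O(k^{1+c^{-9d}})$ for \Prob{vertex-cover} or for \Prob{matching}.
  In particular, neither problem has a selection of size $k^{1+o(1)}$
  in~$\AC$.
\end{theorem}
\begin{proof}
  Let $r=r(8c,d)$ and $h=r+1$. For large $c$ and $d$ we have
  $13h^2\le c^{9d}$. Let $\beta$ tend to infinity and put
  $M=\beta^{3h^2}$. Take $M^2$ disjoint copies of the graph from
  Lemma~\ref{lem:graph}, and denote the unions again by $B$, $A$, $\mu$,
  and $F$. The graphs $X_z$ have at most $3M^3$ vertices, so the circuit
  $C$ that handles them has size at most $M^{8c}$.

  The lifts of $A$ and $\mu$ are a vertex cover and a matching of the
  same size in $B_z$, and $\tau(T)=\nu(T)$ as $T$ is a tree. For every
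  $z$ we therefore have
  \[
    \tau(X_z)=\nu(X_z)=k_0:=2|A|+M\tau(T)\le3|A|,
  \]
  where we used $\tau(T)\le M$ and $|A|\ge M^2$. Write each $e\in F$ as
  $uv$ with $u$ not covered by $\mu$, so that $v\in A$. After folding
  $e$, we can add $u_0$ to the cover and $u_0u_1$ to the matching. Hence
  the fold raises both $\tau$ and $\nu$ to $k_0+1$. It changes the answer
  if we set $k=k_0$ for vertex cover and $k=k_0+1$ for matching.

  Since $k\le M^4=\beta^{12h^2}$, the output of $C$ contains at most
  $f=O(k\beta^{12/13})$ ones, whereas $|F|=\Omega(k\beta)$. Choose $z$,
  $\varphi$, and $e\in F$ at random and run $C$ on $\varphi X_z$. By
  Lemma~\ref{lem:sens}, flipping $e$ changes the output with probability
  $O(f\log^d\beta)/|F|=o(1)$. By Lemma~\ref{lem:fold}, folding $e$
  changes it with probability at most $1/100+o(1)$.

  Different edges in $F$ have different endpoints $u$, so
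  $\Pr[\varphi(u_i)\in U]\le f/|F|=o(1)$ for $i\in\{0,1\}$. The second
  part of Lemma~\ref{lem:fold} gives
  $\Pr[\varphi(v_i)\in U]\le1/100+o(1)$. So with probability at least
  $97/100-o(1)$, the fold changes neither the output nor any edge with an
  endpoint in $U$. As it always changes the answer, $C$ does not compute
  a selection.
\end{proof}

\section{Conclusion and Outlook}

Depth provably buys smaller kernels. For bounded-degree deletion it
determines the root in the exponent of an exponential bound. For label
bipartization and 2-coloring it determines the degree of a polynomial
bound, which exceeds its limit by $c^{-\Theta(d)}$.

Two gaps remain. For $q$-coloring with $q\ge3$ we have no matching upper
bound, and we do not know whether $\AC$-kernels with
$k^{q-1+\varepsilon}$ bits exist for every $\varepsilon>0$. For vertex
cover and matching, Theorem~\ref{thm:vc} covers selections only, and we
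do not claim that its exponent is tight. Sheng and Xiao~\cite{SX}
recently saved many elements in hitting set kernels by re-encoding the
instance, so this restriction may well matter. It would be interesting to
know whether a deterministic $\AC$-kernel for vertex cover can reach
$k^{1+o(1)}$ vertices in such a way.

\end{document}
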